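\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Extremal Savings of Secure Restaking over Proof-of-Stake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The savings of a secure restaking graph are the relative amount of stake that must be added before the graph can be split into separate secure Proof-of-Stake (PoS) protocols. Mamageishvili and Sudakov proved that, with $n$ validators, the savings are at most $2\sqrt n-1$, and that the order $\sqrt n$ is attained. We determine the extremal value up to an additive error that tends to zero. Over all secure graphs with $n$ validators and security parameters in $[0,1)$, the supremum of the savings is
\[
\frac{\sqrt n}{2}-\frac{\sqrt5-1}{4}+O\!\left(\frac1{\sqrt n}\right).
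\]
For every $n$, we also prove the upper bound $(\sqrt n+1)/2$, by a construction that takes a near-linear number of arithmetic operations. Finally, in any graph whose savings are within a constant of the supremum, one validator owns a $1-O(1/\sqrt n)$ share of the stake.
\end{abstract}

\section{Introduction}

A Proof-of-Stake protocol deters attacks by confiscating the deposits of the validators who carry them out. Restaking lets one deposit back several services at once. Since locked capital is costly, it is natural to ask how much capital this reuse can save.

Mamageishvili and Sudakov~\cite{MS} made the question precise. Take a secure restaking graph and require each validator to divide its stake among its services, so that every service becomes a secure PoS protocol on its own. Stakes may be increased, but not withdrawn. The smallest sufficient increase, relative to the original total stake, is the \emph{restaking savings} $RS(G)$. Theorem~1 of~\cite{MS} states that $RS(G)\le2\sqrt n-1$ for graphs with $n$ validators. The proof of their Theorem~2 gives graphs with $RS(G)\ge(\sqrt{n-1}-2)/3$ when $n-1$ is a square. These bounds differ asymptotically by a factor of six. We find both the leading constant and the constant term.

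The upper bound in~\cite{MS} secures a service in one of two ways. It either copies all the original stakes of the service, or raises the validators assigned to it to the value of the service. The following example shows that an intermediate choice can be cheaper than both.

\begin{example}
Three services have value $1/3$ and security parameter $\varepsilon/(1+\varepsilon)$, for a small $\varepsilon>0$. A large validator with stake $1$ secures all of them. Each service also has three validators of its own, with stake $\varepsilon/3$ each.
\end{example}

This graph is secure: the small validators do not exceed the attack threshold, and the large one would lose as much as all services are worth. Either method above spends at least $1$ on a service. Instead, raise only one small validator to $1/3$, and let the large validator contribute $1/3$. The two remaining small validators hold exactly the threshold share, so the service is secure with total stake $\frac23(1+\varepsilon)$. Choosing the best number of validators to raise leads to the constant $1/2$. The constant term arises because this number must be an integer, and because the stake of the large validator must also be placed somewhere.

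\paragraph*{Our Contributions}
All results concern the model of~\cite{MS}, with positive stakes and values, no isolated vertices, and security parameters in $[0,1)$. Throughout, $\theta=(\sqrt5-1)/4\approx0.309$.
\begin{enumerate}
\item Every secure graph satisfies $RS(G)\le(\sqrt n+1)/2$. A division meeting this bound can be found with a near-linear number of arithmetic operations (Theorem~\ref{thm:all}).
\item For large $n$, we sharpen the bound to $\sqrt n/2-\theta+O(1/\sqrt n)$. A further $(1-b)\sqrt n/300$ can be subtracted, where $b$ is the stake share of the largest validator (Theorem~\ref{thm:upper}).
\item For every large $n$, we construct a secure graph with savings at least $\sqrt n/2-\theta-O(1/\sqrt n)$ (Theorem~\ref{thm:lower}). Its security parameters tend to zero with $n$.
\end{enumerate}

\subsection*{Related Work}

Restaking was proposed by EigenLayer~\cite{EL}. Durvasula and Roughgarden~\cite{DR} analyze cascades of attacks in restaking graphs. Chitra and Pai~\cite{CP} study the rewards needed for security, Bar-Zur and Eyal~\cite{BE} allow partial allocations of stake, and Chitra, Penna and Schneider~\cite{CPS} consider Sybil attacks. More recently, Zhang, Cho and Marmolejo-Coss\'io~\cite{ZCM} compare divided and shared collateral under correlated random slashing, and Liu et al.~\cite{Liu} use restaking to secure the settlement of prediction markets.

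The closest work is~\cite{MS}, and we know of no earlier improvement of its bounds in terms of $n$. We take from it the definition of savings, the two basic constructions described above, and the shape of the lower bound graph, with one shared validator and many private ones. The new ingredients are the analysis of intermediate constructions, the placement of the largest stake, and the choice of service values in the lower bound. One step uses the standard rounding of a fractional knapsack solution, which goes back to Dantzig~\cite{Da}.

\section{Notation and Model}

A restaking graph $G=(S,\pi,\alpha,V,\sigma,E)$ is a bipartite graph between a set $S$ of services and a set $V$ of $n$ validators, without isolated vertices. Service $s$ has value $\pi_s>0$, security parameter $\alpha_s\in[0,1)$ and neighborhood $N(s)$.\footnote{A service with $\alpha_s=1$ cannot be attacked at all. Such services are excluded implicitly in~\cite{MS}, where the inequality $T(\pi)\le T(\sigma)$ is derived from an attack by all validators.} Validator $v$ has stake $\sigma_v>0$. We write $\sigma(A)=\sum_{v\in A}\sigma_v$, and similarly for $\pi$. The sum of all entries of a vector $c$ is its \emph{total} $T(c)$. Put
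\[
D_s=\sigma(N(s)),\qquad \tau_s=\alpha_sD_s .
\]

\begin{definition}
A set $A\subseteq V$ can attack $s$ if $\sigma(A\cap N(s))>\tau_s$. Let $M(A)$ be the set of services that $A$ can attack. The graph is \emph{secure} if $\pi(M(A))\le\sigma(A)$ for all $A\subseteq V$.
\end{definition}

Taking $A=V$ gives $T(\pi)\le T(\sigma)$. A PoS protocol for $s$ is a nonzero vector $c$ of nonnegative stakes indexed by $N(s)$. Applied to this single service, the definition says that $c$ is secure exactly when no subset of its entries has its sum strictly above $\alpha_sT(c)$ and strictly below $\pi_s$. We say that $c$ \emph{covers} $U\subseteq N(s)$ if $c_v\ge\sigma_v$ for all $v\in U$.

\begin{definition}
A \emph{secure division} consists of a secure vector $c^s$ for every service $s$, such that $\sum_{s:\,v\in N(s)}c^s_v\ge\sigma_v$ for all $v$. Its \emph{cost} is $\sum_sT(c^s)$. The restaking savings of a secure graph are
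\[
RS(G)=\frac{\text{minimum cost of a secure division}}{T(\sigma)}-1 .
\]
Let $RS(n)$ be the supremum of $RS(G)$ over secure graphs with $n$ validators.
\end{definition}

This is the quantity $RS(G)$ of~\cite{MS}, whose increased stakes are $\sigma'_v=\sum_sc_v^s$. We write $h=\sqrt n$, and all constants in $O(\cdot)$ are absolute. The number $\theta$ satisfies
\begin{equation}\label{eq:theta}
4\theta^2+2\theta=1,\qquad 1/4<\theta<1/3 .
\end{equation}

\section{Results}

We first bound the cost of securing one service and deduce the upper bound for all $n$. We then refine that bound, and finish with the matching construction. In Sections~\ref{sec:all} and~\ref{sec:const}, the graph $G$ is secure, and stakes and values are scaled so that $T(\sigma)=1$. Thus $T(\pi)\le1$ and $D_s\le1$.

\subsection{An Upper Bound for Every $n$}\label{sec:all}

In the next four lemmas we fix a service $s$ and drop the index from $\pi,\alpha,D,\tau$.

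\begin{lemma}\label{lem:basic}
Let $c$ be a PoS protocol for $s$.
\begin{enumerate}
\item[(a)] The restriction of $\sigma$ to $N(s)$ is secure.
\item[(b)] If the entries of $c$ smaller than $\pi$ sum to at most $\alpha T(c)$, then $c$ is secure. The converse holds when $2\alpha T(c)<\pi$.
\item[(c)] If $c$ is secure, it stays secure when one entry is increased to a value of at least $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a profitable attack on the restriction would be profitable in $G$. For (b), a profitable attack can only use entries smaller than $\pi$. Conversely, if $c$ is secure, each such entry is at most $\alpha T(c)$. If their sum exceeded $\alpha T(c)$, the first partial sum to do so would be at most $2\alpha T(c)<\pi$, giving a profitable attack. For (c), a set containing the increased entry loses at least $\pi$. Any other set has the same stake as before and faces a threshold at least as high.
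\end{proof}

Now fix $U\subseteq N(s)$, and put $k=|U|$ and $x=\sigma(U)$. Call $U$ \emph{light} if $x\le\tau$, and \emph{heavy} otherwise. Since $\tau<D$, a light set is a proper subset of $N(s)$. If it is also nonempty, then $\alpha>0$ and $x/\alpha\le D$.

\begin{lemma}\label{lem:mix}
Let $U$ be light and nonempty, and let $v\in N(s)\setminus U$. Let $j\in\{0,\dots,k\}$ and $\gamma\in\{0\}\cup[1,\infty)$, not both zero. For every
\[
C\ge\max\{x+(j+\gamma)\pi,\ (1-j/k)\,x/\alpha\}
\]
there is a secure vector of total $C$ that covers $U$ and gives $v$ at least $\gamma\pi$.
\end{lemma}

\begin{proof}
Keep the $k-j$ smallest stakes of $U$, and replace each other stake $a$ of $U$ by $\max\{a,\pi\}$. Give $\gamma\pi$ to $v$, and zero to everyone else. The total is at most $C$, and some entry is at least $\pi$. Increase that entry until the total is $C$. The entries smaller than $\pi$ sum to at most $(1-j/k)x\le\alpha C$, so Lemma~\ref{lem:basic}(b) applies.
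\end{proof}

The cost of covering $U$ is governed by its \emph{weight} $w$. We set $w=0$ if $U$ is empty, and otherwise
\[
w=\begin{cases}
\pi x/\alpha=\pi Dx/\tau&\text{if $U$ is light,}\\[2pt]
4D\pi\max_{0\le t\le1}t(1-t\pi/x)&\text{if $U$ is heavy.}
\end{cases}
\]

\begin{lemma}\label{lem:cover}
There is a secure vector that covers $U$ and has total at most $x+e$, where
\[
e\le\tfrac12\left(\pi+\sqrt{\pi^2+kw}\right)\le\pi+\tfrac12\sqrt{kw}.
\]
\end{lemma}

\begin{proof}
It suffices to achieve either $e\le\pi$ or $e(e-\pi)\le kw/4$. If $U$ is empty, give $\pi$ to any one neighbor of $s$. Assume $k\ge1$.

\emph{Suppose $U$ is light.} Apply Lemma~\ref{lem:mix} with $(j,\gamma)=(0,1)$, and with $(j,0)$ for $1\le j\le k$. It allows us to take for $e$ the smallest of the numbers
\[
\max\{\pi,x/\alpha\}\qquad\text{and}\qquad\max\{j\pi,(1-j/k)x/\alpha\}\quad(1\le j\le k).
\]
Assume $e>\pi$. Then $e=tx/\alpha$ for some $t\in(0,1]$. The integer $j=\lfloor(1-t)k\rfloor+1$ lies in $[1,k]$ and satisfies $(1-j/k)x/\alpha<e$. Hence $e\le j\pi\le\pi+(1-t)k\pi$, and
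\[
e(e-\pi)\le t(1-t)\,k\pi x/\alpha\le kw/4 .
\]

\emph{Suppose $U$ is heavy.} Let $a_1\le\dots\le a_k$ be its stakes, and let $r\in\{0,\dots,k-1\}$ be maximal with $a_1+\dots+a_r\le\tau$. By Lemma~\ref{lem:basic}(a), $a_1+\dots+a_{r+1}\ge\pi$. If $r=0$, all stakes of $U$ are at least $\pi$, so they already form a secure vector and we take $e=0$.

Let $r\ge1$. The sequence $\min\{a_l,\pi\}$ is nondecreasing, and its first $r+1$ terms sum to at least $\pi$. Therefore the whole sequence, and each of its final segments, has mean at least $\pi/(r+1)$. It follows that
\begin{equation}\label{eq:mean}
r+1\ge\frac{k\pi}{x},\qquad\sum_{l>i}\max\{\pi-a_l,0\}\le\frac{(k-i)\pi r}{r+1}\quad(0\le i\le r).
\end{equation}
For $0\le i\le r$, keep $a_1,\dots,a_i$ and replace every later $a_l$ by $\max\{a_l,\pi\}$. If necessary, increase the last entry until the total reaches $iD/r$. The entries smaller than $\pi$ sum to at most $a_1+\dots+a_i\le i\tau/r=\alpha\cdot iD/r$, so this vector is secure. The vector of Lemma~\ref{lem:basic}(a) is available as well. We may thus take for $e$ the smallest of
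\[
D\qquad\text{and}\qquad\max\left\{\frac{iD}{r},\frac{(k-i)\pi r}{r+1}\right\}\quad(0\le i\le r).
\]
Write $e=pD$ with $p\in(0,1]$. The integer $i=\lceil pr\rceil-1$ satisfies $iD/r<e$, so
\[
e\le\frac{(k-i)\pi r}{r+1}\le\pi+\frac{(k-pr)\pi r}{r+1}.
\]
Put $t=pr/(r+1)\in[0,1]$. Using the first inequality in~\eqref{eq:mean}, we obtain
\[
e(e-\pi)\le D\pi t\bigl(k-t(r+1)\bigr)\le kD\pi\,t(1-t\pi/x)\le kw/4 .\qedhere
\]
\end{proof}

Let $H_s=\{v\in N(s):\sigma_v>\tau_s\}$ be the set of validators that can attack $s$ alone.

\begin{lemma}\label{lem:weight}
The weight satisfies:
\begin{enumerate}
\item[(a)] $w\le D(\pi+\frac9{16}x)$;
\item[(b)] $w\le\pi\sigma(H_s)+2x$;
\item[(c)] $w\le\frac12\pi+\frac{49}{64}x$ if $U$ is heavy.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be heavy. For $q,t\in[0,1]$, expanding $(2t\pi-qx)^2\ge0$ gives
\[
4t\pi(1-t\pi/x)\le4(1-q)t\pi+q^2x\le4(1-q)\pi+q^2x .
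\]
The choices $q=3/4$, $q=1$ and $q=7/8$ prove (a), (b) and (c), respectively.

Let $U$ be light and nonempty, the empty case being trivial. Then $w=\pi Dx/\tau\le\pi D$, which proves (a). If $2\tau\ge\pi$, then $w\le2x$. Otherwise Lemma~\ref{lem:basic}(a) and (b) give $\sigma(N(s)\setminus H_s)\le\tau$. So $D\le\sigma(H_s)+\tau$, and $w\le\pi\sigma(H_s)+\pi x$. As $\pi\le1$, (b) holds in both cases.
\end{proof}

\begin{theorem}\label{thm:all}
Every secure restaking graph with $n$ validators satisfies
\[
RS(G)\le\frac{\sqrt n+1}{2}.
\]
A secure division meeting this bound can be computed with $O(|E|+n\log n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Choose a service $s^*$ with the largest $D_s$, and write $D_{s^*}=1-\delta$. Secure it with the restriction of $\sigma$ to $N(s^*)$. Assign each validator outside $N(s^*)$ to any one of its services. For $s\ne s^*$, let $U_s$ be the set assigned to $s$, with size $k_s$, stake $x_s$ and weight $w_s$, and cover it by Lemma~\ref{lem:cover}. With sums taken over $s\ne s^*$, we have $\sum k_s\le n-1$ and $\sum x_s=\delta$. We obtain a secure division of cost at most $1-\delta+\sum(x_s+e_s)$, so
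\begin{equation}\label{eq:sum}
RS(G)\le\sum_{s\ne s^*}e_s .
\end{equation}

If $n\le2$, then $k_s\le1$. A single entry $\max\{x_s,\pi_s\}$ then allows $e_s=\pi_s$, and $RS(G)\le1$. Let $n\ge3$. By Lemma~\ref{lem:weight}(a) and the choice of $s^*$,
\[
\pi_s^2+k_sw_s\le\left(\pi_s+\tfrac9{16}x_s\right)\bigl(\pi_s+(1-\delta)k_s\bigr).
\]
The Cauchy--Schwarz inequality now gives
\[
\Bigl(\sum_{s\ne s^*}\sqrt{\pi_s^2+k_sw_s}\Bigr)^2\le\left(1+\tfrac9{16}\delta\right)\bigl(n-(n-1)\delta\bigr)\le n,
\]
where the last step uses $\frac9{16}n\le n-1$. By Lemma~\ref{lem:cover}, $\sum e_s\le(1+\sqrt n)/2$.

The construction computes all $D_s$, sorts the disjoint sets $U_s$, and compares $O(k_s+1)$ explicit numbers for each service. This gives the stated number of operations.
\end{proof}

\subsection{The Constant Term}\label{sec:const}

The preceding proof may place all the stake of a dominant validator in one service. To find the constant term, we spread this stake over many services.

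We begin with two identities, which will also serve in the lower bound. Given an integer $k\ge1$ and a value $\pi>0$, put
\[
z=k\pi,\qquad u=h\pi,\qquad j^*=\frac{k}{1+z},\qquad L=\frac{k}{4h}+\frac{h\pi}{4}.
\]
Since $L=(z/u+u)/4$, adding and subtracting $\sqrt z/2$ shows that
\begin{equation}\label{eq:Delta}
\Delta:=L-\frac{z}{1+z}=\frac{(\sqrt z-u)^2}{4u}+\frac{\sqrt z\,(\sqrt z-1)^2}{2(1+z)} .
\end{equation}
Also $j^*\pi=1-j^*/k=z/(1+z)$. So, with $d=j^*-j$,
\begin{equation}\label{eq:F}
F(j,\gamma):=\max\{(j+\gamma)\pi,\ 1-j/k\}=L-\Delta+\pi\max\{\gamma-d,\ d/z\}.
\end{equation}
We denote the last maximum at $z=1$ by
\[
\Phi(d,\gamma)=\max\{\gamma-d,\ d\}.
\]

\begin{lemma}\label{lem:lottery}
Let $n$ be sufficiently large. Let $s$ be a service of value $\pi$, let $U\subseteq N(s)$ be light with size $k$ and stake $x$, and let $v\in N(s)\setminus U$. There is a probability distribution on at most two secure vectors covering $U$ such that the expected entry of $v$ is at least $\pi$, and the expected total is at most
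\[
x+\frac{k}{4h}+\frac{h\pi}{4}+\left(1-\theta+\frac{90}{h}\right)\pi .
\]
If two vectors are used, then $\pi\le2/h$ and their totals differ by $O(1/h)$.
\end{lemma}

\begin{proof}
If $k=0$, give $\pi$ to $v$. Let $k\ge1$. Since $x/\alpha\le1$, Lemma~\ref{lem:mix} provides, for every $1\le j\le k$ and $\gamma\in\{0\}\cup[1,\infty)$, a secure vector of total $x+F(j,\gamma)$ that covers $U$ and gives $v$ at least $\gamma\pi$.

If $\Delta\ge2\pi$, use the single vector with $j=\lceil j^*\rceil$ and $\gamma=1$. Here $-1<d\le0$, so~\eqref{eq:F} gives $F\le L-\Delta+2\pi\le L$.

Suppose $\Delta<2\pi=2u/h$. The first term of~\eqref{eq:Delta} gives $(\sqrt z/u-1)^2<8/h$. The second then gives $(\sqrt z-1)^2/(1+z)<4u/(h\sqrt z)=O(1/h)$. Thus both $z$ and $u$ are $1+O(h^{-1/2})$. For large $n$, this and~\eqref{eq:Delta} imply
\begin{equation}\label{eq:near}
\pi\le2/h,\qquad 3\le j^*\le k-1,\qquad z\ge2/3,\qquad\Delta\ge(z-1)^2/20 .
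\end{equation}
Let $\varphi$ be the fractional part of $j^*$. Each $d\in\{\varphi-1,\varphi,\varphi+1\}$ corresponds to an integer $j\in[1,k]$. We choose $(d,\gamma)$ so that $\mathbb E\gamma=1$ and $\mathbb E\Phi\le1-\theta$.
\begin{enumerate}
\item If $\varphi<\theta$, take $(\varphi+1,2\varphi+2)$ with probability $1/(2\varphi+2)$, and $(\varphi,0)$ otherwise. Then $\mathbb E\Phi=\varphi+1/(2\varphi+2)$. This is increasing in $\varphi$, and by~\eqref{eq:theta} it equals $1-\theta$ at $\varphi=\theta$.
\item If $\theta\le\varphi\le1-\theta$, take $(\varphi,1)$. Then $\Phi=\max\{1-\varphi,\varphi\}\le1-\theta$.
\item If $\varphi>1-\theta$, take $(\varphi,2\varphi)$ with probability $1/(2\varphi)$, and $(\varphi-1,0)$ otherwise. Then
$\mathbb E\Phi=\frac12+(1-\frac1{2\varphi})(1-\varphi)\le\frac12+\frac\theta2<1-\theta$.
\end{enumerate}
In all cases $|d|\le2$, so $|d/z-d|\le3|z-1|$. By~\eqref{eq:F} and~\eqref{eq:near},
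\[
\mathbb EF\le L+(1-\theta)\pi+3\pi|z-1|-\frac{(z-1)^2}{20}\le L+(1-\theta)\pi+45\pi^2,
\]
and $45\pi^2\le90\pi/h$. Finally, $d$, $\gamma$ and $1/z$ are bounded, so the totals differ by $O(\pi)=O(1/h)$.
\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $K$ and $n_0$ with the following property. If $G$ is a secure restaking graph with $n\ge n_0$ validators and $b=\max_v\sigma_v/T(\sigma)$, then
\[
RS(G)\le\frac{\sqrt n}{2}-\theta-\frac{(1-b)\sqrt n}{300}+\frac{K}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
\emph{Case 1: $b\le9/10$.} Use the division from Theorem~\ref{thm:all}, and put $W=\sum_{s\ne s^*}w_s$. No single validator has a profitable attack, so
\[
\sum_s\pi_s\sigma(H_s)=\sum_v\sigma_v\,\pi(M(\{v\}))\le\sum_v\sigma_v^2\le b .
\]
Parts (a) and (b) of Lemma~\ref{lem:weight} therefore give
\[
W\le(1-\delta)\left(1+\tfrac9{16}\delta\right)\le1-\tfrac7{16}\delta\qquad\text{and}\qquad W\le b+2\delta .
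\]
Using the first bound if $\delta\ge1/25$, and the second otherwise, we get $W\le0.9825<0.992^2$. By~\eqref{eq:sum}, Lemma~\ref{lem:cover} and Cauchy--Schwarz,
\[
RS(G)\le1+\tfrac12\sqrt{nW}\le1+\frac h2-\frac h{250}.
\]
This implies the claim for large $n$.

\emph{Case 2: $b>9/10$.} Let $v^*$ be the largest validator, and put $S_1=M(\{v^*\})$ and $\eta=1-\pi(S_1)$. Security gives
\[
1-b\le\eta,\qquad\pi(S\setminus S_1)\le\eta .
\]
Assign each validator other than $v^*$ to any one of its services, and define $U_s,k_s,x_s,w_s$ accordingly for all $s\in S$. Now $\sum k_s=n-1$ and $\sum x_s=1-b<1/10$. By Lemma~\ref{lem:cover} and the AM--GM inequality, $U_s$ is covered by a secure vector of total at most
\begin{equation}\label{eq:linear}
x_s+\frac{k_s}{4h}+\frac{hw_s}{4}+\pi_s .
\end{equation}
We distinguish three kinds of services.
\begin{enumerate}
\item \emph{$s\notin S_1$.} Use the vector from~\eqref{eq:linear}. If $v^*\notin N(s)$, then $D_s<1/10$, and $w_s\le(\pi_s+x_s)/10$ by Lemma~\ref{lem:weight}(a). If $v^*\in N(s)$, then $\tau_s\ge b>9x_s$, so $U_s$ is light and $w_s\le\pi_s/9$. Either way, $w_s\le\frac18\pi_s+\frac{49}{64}x_s$.
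\item \emph{$s\in S_1$ and $U_s$ is heavy.} Use the vector from~\eqref{eq:linear}, and raise the entry of $v^*$ to $\pi_s$ if it is smaller. The vector stays secure by Lemma~\ref{lem:basic}(c). For $h\ge16$ we have $2\pi_s\le h\pi_s/8$. So, by Lemma~\ref{lem:weight}(c), the total is at most
\[
x_s+\frac{k_s}{4h}+\frac h4\left(\pi_s+\tfrac{49}{64}x_s\right).
\]
\item \emph{$s\in S_1$ and $U_s$ is light.} Use Lemma~\ref{lem:lottery} with $v=v^*$.
\end{enumerate}
The entries of $v^*$ have expected sum at least $\pi(S_1)=1-\eta$. Since $\sum x_s\le\eta$, the expected sum of all totals is at most
\begin{align*}
&2\eta+\frac h4+\frac h4\left(1-\eta+\frac\eta8+\frac{49\eta}{64}\right)+1-\theta+\frac{90}h\\
&\qquad=\frac h2+1-\theta-\left(\frac{7h}{256}-2\right)\eta+\frac{90}h .
\end{align*}

We next remove the randomness. Regard the mixing probabilities of the services with two vectors as variables in $[0,1]$. Minimize the expected sum of totals, subject to the single linear constraint that $v^*$ places at least $1-\eta$ in expectation. An optimal vertex of this polytope has at most one fractional coordinate. If there is one, choose for that service the vector with the larger entry of $v^*$. This preserves the constraint and costs $O(1/h)$ more, by Lemma~\ref{lem:lottery}.

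At most $\eta$ of the stake of $v^*$ remains unplaced. Add it to the entry of $v^*$ in any one of its services $s$. If this entry is still below $\pi_s$, raise it to $\pi_s$. The vector is then secure by Lemma~\ref{lem:basic}(c). The last raise can be needed only if $s\notin S_1$, when $\pi_s\le\eta$, or if $s$ had two vectors, when $\pi_s\le2/h$. So this step costs at most $2\eta+2/h$. We now have a secure division of cost at most
\[
\frac h2+1-\theta-\left(\frac{7h}{256}-4\right)\eta+O(1/h).
\]
For large $n$ we have $7h/256-4\ge h/300$. Subtracting $1$ and using $\eta\ge1-b$ completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

We use a graph of the same shape as in~\cite[Theorem~2]{MS}. The service values are chosen so that $j^*$ has fractional part exactly $\theta$ for every service. The next lemma shows that the estimate in Lemma~\ref{lem:lottery} is tight at this fractional part.

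\begin{lemma}\label{lem:dual}
If $d\in\theta+\mathbb Z$ and $\gamma\in\{0\}\cup[1,\infty)$, then $\Phi(d,\gamma)\ge\theta+(1-2\theta)\gamma$.
\end{lemma}

\begin{proof}
If $\gamma=0$, then $\Phi=|d|\ge\theta$. If $\gamma\ge1$ and $d\le\theta$, then $\Phi\ge\gamma-\theta\ge\theta+(1-2\theta)\gamma$. In the remaining case $d\ge1+\theta$. A maximum is at least any weighted average, so
\[
\Phi\ge(1-2\theta)(\gamma-d)+2\theta d\ge(1-2\theta)\gamma+(4\theta-1)(1+\theta).
\]
The last product equals $\theta$ by~\eqref{eq:theta}.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$ there is a secure restaking graph with $n$ validators and all security parameters equal to $1/(n^2+1)$, such that
\[
RS(G)\ge\frac{\sqrt n}{2}-\theta-O\!\left(\frac1{\sqrt n}\right).
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor h\rfloor$ and $\varepsilon=n^{-2}$. Write $n-1=k_1+\dots+k_m$ with integers $k_s$ as equal as possible, so that $k_s=h+O(1)$. There are $m$ services, all with security parameter $\alpha=\varepsilon/(1+\varepsilon)$. A validator $v^*$ with stake $1$ is adjacent to every service. Service $s$ also has $k_s$ private validators, adjacent only to $s$, with stake $\varepsilon/k_s$ each.

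We choose $\pi_s$ from the decreasing sequence
\[
\frac1{i+\theta}-\frac1{k_s},\qquad i=1,2,\dots
\]
Let $\pi_s^-\le1/m<\pi_s^+$ be its two consecutive terms surrounding $1/m$. They have $i=h/2+O(1)$, so they differ by $O(h^{-2})$. Start with $\pi_s=\pi_s^-$ for all $s$. Switch the services to $\pi_s^+$ one at a time, and stop just before the sum would exceed $1$. Then
\begin{equation}\label{eq:values}
1-O(h^{-2})\le T(\pi)\le1,\qquad\pi_s=1/h+O(h^{-2}).
\end{equation}

The graph is secure. A coalition containing $v^*$ loses at least $1\ge T(\pi)$. Any other coalition holds at most $\varepsilon=\tau_s$ at each service $s$, and so attacks nothing.

Define $z_s,u_s,j_s^*,L_s,\Delta_s,F_s$ from $k_s$ and $\pi_s$ as in Section~\ref{sec:const}. By construction, $j_s^*=(\pi_s+1/k_s)^{-1}\in\theta+\mathbb Z$. Both $z_s$ and $u_s$ are $1+O(1/h)$, so $\Delta_s=O(h^{-2})$ by~\eqref{eq:Delta}. Hence
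\begin{equation}\label{eq:main}
\sum_s(L_s-\Delta_s)=\frac{n-1}{4h}+\frac{hT(\pi)}4-O(1/h)=\frac h2-O(1/h).
\end{equation}

Take any secure division, with totals $C_s$. We claim that
\[
\sum_sC_s\ge h/2+1-\theta-O(1/h).
\]
We may assume $\sum_sC_s\le n$. Then $2\alpha C_s\le2/n<\pi_s$. By Lemma~\ref{lem:basic}(b), the entries smaller than $\pi_s$ at service $s$ sum to at most $\alpha C_s$.

Let $j_s$ be the number of private validators of $s$ whose entry is at least $\pi_s$. Let $\gamma_s\pi_s$ be the entry of $v^*$ at $s$ if that entry is at least $\pi_s$, and put $\gamma_s=0$ otherwise. Clearly $C_s\ge(j_s+\gamma_s)\pi_s$. The other $k_s-j_s$ private validators must place all their stake at $s$. Thus $\alpha C_s\ge\varepsilon(1-j_s/k_s)$, which implies $C_s\ge1-j_s/k_s$. Together, these bounds say that
\[
C_s\ge F_s(j_s,\gamma_s).
\]
Moreover, $v^*$ places at least $1$ in all, and its entries at services with $\gamma_s=0$ sum to at most $\alpha\sum_sC_s\le1/n$. So
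\begin{equation}\label{eq:placed}
\sum_s\gamma_s\pi_s\ge1-1/n .
\end{equation}

Put $\kappa=\min\{1,\min_s1/z_s\}=1-O(1/h)$. For $\gamma\ge0$, the larger of $\gamma-d$ and $d$ is nonnegative, so $\max\{\gamma-d,d/z_s\}\ge\kappa\,\Phi(d,\gamma)$. Since $j_s^*-j_s\in\theta+\mathbb Z$, identity~\eqref{eq:F} and Lemma~\ref{lem:dual} give
\[
C_s\ge L_s-\Delta_s+\kappa\bigl(\theta\pi_s+(1-2\theta)\gamma_s\pi_s\bigr).
\]
Summing over $s$ and using~\eqref{eq:values}, \eqref{eq:main} and~\eqref{eq:placed} proves the claim. It remains to divide by $T(\sigma)=1+m\varepsilon=1+O(h^{-3})$ and subtract $1$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the extremal savings.

\begin{corollary}\label{cor:main}
As $n\to\infty$,
\[
RS(n)=\frac{\sqrt n}{2}-\frac{\sqrt5-1}{4}+O\!\left(\frac1{\sqrt n}\right).
\]
\end{corollary}

Rearranging Theorem~\ref{thm:upper}, with $n$ so large that $K/\sqrt n\le\theta$, gives a necessary condition for being close to extremal.

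\begin{corollary}\label{cor:stable}
Let $n$ be sufficiently large and $t\ge0$. If a secure graph with $n$ validators has $RS(G)\ge\sqrt n/2-t$, then one validator owns at least a $1-300t/\sqrt n$ share of the stake.
\end{corollary}

\subsection*{Interpretation of Results}

Theorem~\ref{thm:all} gives a procedure for moving from a secure restaking system to separate protocols. It never searches over coalitions, and its worst-case guarantee is within $1/2+\theta+o(1)\approx0.81$ of the best possible. This does not mean that it is close to optimal on each individual graph.

The largest savings occur only in special systems. Corollary~\ref{cor:stable} shows that they require almost all stake to belong to one validator. They also require small security parameters, because $RS(G)$ is at most the reciprocal of the second smallest security parameter~\cite[Proposition~4]{MS}. For large systems with thresholds such as $1/3$, that bound remains the relevant one.

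\section{Conclusion}

The largest possible savings of a secure restaking graph with $n$ validators are $\sqrt n/2-(\sqrt5-1)/4+O(1/\sqrt n)$. The leading term comes from balancing two ways of disarming small validators: raising their stakes and diluting their share. The constant term comes from the integrality of this choice and the placement of the largest stake.

Theorem~\ref{thm:upper} shows that the leading constant falls below $1/2$ when no validator owns more than a fixed share $b<1$ of the stake. We did not optimize this dependence, and the sharp constant as a function of $b$ remains open.

\end{document}
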